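# Core stability recognition for minimum-cost spanning tree games: Lower bounds for compressing the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** MSTG Core Non-Membership asks whether some coalition of a minimum-cost spanning tree game is charged more than the cost of its own spanning tree. Dvořák, Kakatelis and Knop gave polynomial kernels for the signed neighborhood diversity (snd), the feedback edge number (fen) and, in planar graphs, the vertex cover number (vcn). We bound how far the bit-size of these kernels can be reduced. Unless NP ⊆ coNP/poly, there is no compression to $O(\mathrm{snd}^{3-\varepsilon})$ or $O(\mathrm{fen}^{2-\varepsilon})$ bits, even when the allocation is an imputation. For planar graphs with general allocations there is none to $O(\mathrm{vcn}^{2-\varepsilon})$ bits. More precisely, suppose that the parameter is at most $k$ and the numbers are integers whose sum has at most $k^\beta$ bits, where $0<\beta\le1$. Under the same assumption, the optimal exponents are then exactly $2+\beta$, $1+\beta$ and $1+\beta$, also for randomized compression. The proofs avoid OR-cross-composition, which we show cannot go beyond the exponents $2$, $1$ and $1$ unless NP ⊆ coNP/poly.

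## 1 Introduction

Connecting a set of sites to a common supply as cheaply as possible is a minimum spanning tree problem. If the sites belong to different players, the cost must also be divided. This gives the *minimum-cost spanning tree game* (MSTG). A division lies in the *core* if no coalition pays more than it would for a tree connecting only its members to the supply. Bird [3] showed that the core is never empty. Faigle et al. [9] showed that testing a given division is coNP-hard.

Dvořák, Kakatelis and Knop [7] began the parameterized study of this test, which they call MSTG Core Non-Membership. Their three polynomial kernels first shrink the graph and then shorten the numbers by the theorem of Frank and Tardos [13]. The numbers account for almost all of the output. For example, the kernel for the feedback edge number has $O(\mathrm{fen})$ edges but $O(\mathrm{fen}^4)$ bits. We ask whether a polynomial gap between the two is necessary.

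**Related Work.** Etscheid et al. [8] used the Frank–Tardos theorem to obtain kernels for many weighted problems. Lower bounds on the degree of a kernel are usually proved by OR-cross-composition [4, 5, 12]. Drucker [6] extended this theory to AND-compositions and two-sided error. Fomin and Golovach [10] recently based its deterministic part on NP ≠ coNP.

For our problem, the bound of Jansen and Pieterse [14] for Dominating Set, combined with the reduction in [7, Section 8], excludes size $O(\mathrm{snd}^{2-\varepsilon})$ unless NP ⊆ coNP/poly. We know of no superlinear bound for the other two kernels.

The closest work is by Jansen, Roy and Włodarczyk [15]. Under the same assumption, they showed that finding a clique of a prescribed *exact* edge weight has no kernel of size $O(n^{3-\varepsilon})$, and they proved related bounds for Subset Sum. Our problem has a single linear inequality in place of an equation. For such problems we know of no earlier lower bound that exceeds the number of weights by a polynomial factor.

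**Our contribution.** The table lists exponents of the parameter in the bit-size. Its last three columns assume NP ⊄ coNP/poly, and $0<\beta\le1$.

| Parameter $k$ | Kernel of [7] | Lower bound | Optimum for bit-length $k^\beta$ | Limit of OR-composition |
|---|---|---|---|---|
| snd | 16 | 3 | $2+\beta$ | 2 |
| fen | 4 | 2 | $1+\beta$ | 1 |
| vcn, planar | 12 | 2 | $1+\beta$ | 1 |

The lower bounds hold for randomized compression into an arbitrary language. The first two hold for imputations. The planar one, like the planar NP-hardness result of [7], does not impose efficiency. The matching upper bounds follow quickly from the rules and the algorithm of [7]. In particular, for bit-length between $k^\beta$ and $k$, no further preprocessing improves the exponent already reached by their rules for fen. For numbers of unrestricted length, a gap remains.

The idea is to let the satisfiability of a few formulas select one comparison between long numbers. A compression must lose the outcome of many comparisons. Each loss has a short certificate, and it rules out one pattern of satisfiable formulas. We turn these certificates into proofs of unsatisfiability.

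The method also applies to other problems. Unless NP ⊆ coNP/poly, it excludes size $O(n^{3-\varepsilon})$ for *maximum* edge-weight clique and size $O(n^{2-\varepsilon})$ for weighted vertex cover in planar graphs.

**Paper Organization.** Section 2 fixes notation and Section 3 develops the method. Sections 4 to 6 treat the three parameters. Section 7 gives the upper bounds and the limit of OR-composition. Section 8 lists open questions.

## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$ and take logarithms in base two. Graphs are simple, with $n$ vertices and $m$ edges.

**Problem Definition.** An instance $(G,s,x,w)$ consists of a graph $G=(V,E)$, a supply vertex $s$, an allocation $x\colon V\to\mathbb Q_{\ge0}$ and weights $w\colon E\to\mathbb Q_{\ge0}$. The *excess* of a set $S\ni s$ is $x(S)$ minus the weight of a minimum spanning tree of $G[S]$. It is $-\infty$ if $G[S]$ is disconnected. MSTG Core Non-Membership asks whether some set has positive excess.

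An allocation with $x(s)=0$ is an *imputation* if $V$ has excess zero (*efficiency*) and no set $\{s,v\}$ has positive excess. The *bit-length* of an integral instance is the number of binary digits of $x(V)+w(E)$.

**Parameters.** The number fen is the fewest edges whose deletion leaves a forest, and vcn is the size of a smallest vertex cover. A partition $V_1,\dots,V_d$ of $V$ is *$w$-uniform* if, for all $i,j$, the pairs of distinct vertices in $V_i\times V_j$ are either all non-edges or all edges of one weight $w_{ij}$. The least such $d$ is snd. Clearly $\mathrm{snd},\mathrm{vcn}\le n$ and $\mathrm{fen}\le m$.

For a chosen parameter, a *$\beta$-bounded instance* is an integral instance together with an integer $k\ge2$ such that the parameter is at most $k$ and the bit-length is at most $k^\beta$.

**Compression.** A *compression of size $g(k)$* is a polynomial-time algorithm that outputs at most $g(k)$ bits. Membership of the output in a fixed language must give the answer to the input. A *randomized* compression must be correct with probability at least $2/3$ on every input. Every kernel is a compression. Our lower bounds for $\beta$-bounded instances apply in particular to the unrestricted problem.

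**Formulas and Distributions.** A 3-CNF has at most three literals per clause. A *formula of length $\ell$* is a 3-CNF encoded by $\ell$ bits. For a variable $v$ and a bit $e$, we write $[v=e]$ and $[v\ne e]$ for the corresponding literals. The *incidence graph* of a CNF joins each clause to its variables.

We use two known results. The first combines the polarization theorem of Sahai and Vadhan, which applies because $(1/3)^2>1/10$, with the inclusions SZK ⊆ AM ∩ coAM and AM ⊆ NP/poly for promise problems.

**Theorem 1 ([1, 11, 19]).** *There are polynomial-size nondeterministic circuits with the following behavior on a pair of sampling circuits. They accept if the sampled distributions have statistical distance at most $1/10$, and reject if the distance is at least $1/3$.*

**Theorem 2 (Lichtenstein [16]).** *There is a fixed 3-CNF with distinguished variables $u,v,u',v'$ such that an assignment to them extends to a satisfying assignment exactly when $u=u'$ and $v=v'$. Its incidence graph has a planar drawing in a disc with $u,v,u',v'$ on the boundary in this cyclic order.*

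## 3 Hidden Comparisons

This section shows that an auxiliary problem is incompressible. Fix positive integers $\ell,r,b$ with $b$ even, and put $t=2^r$ and $q=r+b$.

- A *table* is a vector $a$ of $t$ integers in $\{0,\dots,2^b-1\}$, indexed by $\{0,1\}^r$.
- A *key* is a string $\xi\in\{0,1\}^q$. We read it as a pair $(i,y)$ of an index $i\in\{0,1\}^r$ and a $b$-bit integer $y$.
- A *deck* is a list $\Phi=(\varphi_{j,0},\varphi_{j,1})_{j\in[q]}$ of $q$ pairs of formulas of length $\ell$.

A key $\xi$ *selects* the formulas $\varphi_{j,\xi_j}$, and it is *feasible* if all of them are satisfiable. The deck *isolates* $\xi$ if $\xi$ is the only feasible key. Given $(\Phi,a)$, the problem Hidden Comparison asks whether some feasible key $(i,y)$ satisfies $a_i\le y$.

**Theorem 3.** *Let $t$ and $b$ be polynomially bounded functions of $\ell$. Suppose that, for all large $\ell$, a randomized circuit $M$ of size $\mathrm{poly}(\ell)$ maps instances of Hidden Comparison to strings of at most $tb/1600-1$ bits. Suppose also that, on every input, membership of the output in a fixed language gives the correct answer with probability at least $2/3$. Then NP ⊆ coNP/poly.*

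Theorem 3 follows from Lemmas 1 and 2.

### 3.1 Excluding keys

An *excluder* is a nondeterministic circuit with input $(\Phi,\xi)$ such that

- **(E1)** for every deck $\Phi$, it accepts at least a quarter of all keys $\xi$;
- **(E2)** it rejects whenever $\Phi$ isolates $\xi$.

**Lemma 1.** *Under the hypothesis of Theorem 3, there are excluders of size $\mathrm{poly}(\ell)$.*

We first give an elementary proof for deterministic $M$. It uses collisions as certificates, as in [10]. The general case uses statistical distance, as in [6], and the usual information argument for one-way protocols that compare two numbers (see [17] for this communication problem).

*Proof.* Put $\sigma=tb/1600$, so that $M$ has at most $2^\sigma$ outputs. If $\Phi$ isolates $(i,y)$, then $(\Phi,a)$ is a yes-instance exactly when $a_i\le y$.

*Deterministic case.* The excluder accepts $(\Phi,(i,y))$ if it can guess tables $a,a'$ with
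$$M(\Phi,a)=M(\Phi,a')\qquad\text{and}\qquad a_i\le y<a'_i .$$
Inputs with equal outputs have equal answers, which gives (E2).

Fix $\Phi$ and let $Y_i$ be the set of all $y$ for which $(i,y)$ is rejected. It contains $2^b-1$. The map $M(\Phi,\cdot)$ is injective on $\prod_iY_i$, because a collision with $a_i<a_i'$ would make the excluder accept $(i,a_i)$. Hence $\prod_i|Y_i|\le2^\sigma$. At most $2\sigma/b\le t/2$ indices therefore have $|Y_i|>2^{b/2}$. For every other index, at least half of the values $y$ are accepted. This gives (E1).

*General case.* Fix $\Phi$. Write numbers with $b/2$ digits in base four, most significant digit first. Consider an index $i$, a string $u$ of fewer than $b/2$ digits, and a digit $d$. Let $P_{i,u,d}$ be the distribution of $M(\Phi,a)$, where $a$ is uniform subject to $a_i$ starting with $ud$. Let $\delta(i,u)$ be the statistical distance between $P_{i,u,0}$ and $P_{i,u,3}$.

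On input $(\Phi,(i,y))$, the excluder guesses $u$ such that $y$ starts with $u1$ or $u2$. It builds samplers for $P_{i,u,0}$ and $P_{i,u,3}$ and runs the circuit of Theorem 1 on them.

Suppose that $\Phi$ isolates $(i,y)$. For every such $u$, the first distribution comes only from yes-instances and the second only from no-instances. Thus $\delta(i,u)\ge1/3$, and (E2) holds.

For (E1), let $a$ be uniform and let $X=M(\Phi,a)$. Let $I_{i,u}$ be the mutual information between $X$ and the next digit of $a_i$, conditioned on $a_i$ starting with $u$. Choose uniformly an index $i$, a length $p\in\{0,\dots,b/2-1\}$, and then a string $u$ of length $p$. The chain rule and the independence of the $a_i$ give
$$\frac{tb}2\,\mathbb E[I_{i,u}]=\sum_i I(X;a_i)\le I(X;a)\le\sigma .$$
Let $\Delta_d$ be the distance between $P_{i,u,d}$ and the average of $P_{i,u,0},\dots,P_{i,u,3}$. By Pinsker's inequality,
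$$I_{i,u}\ge\tfrac14\left(2\Delta_0^2+2\Delta_3^2\right)\ge\tfrac14\,\delta(i,u)^2 .$$
So $\mathbb E[\delta(i,u)^2]\le 8\sigma/(tb)=1/200$. By Markov's inequality, $\delta(i,u)\le1/10$ with probability at least $1/2$.

We may generate $u$ as the first $p$ digits of a uniform number $y$. The next digit of $y$ is independent of $(i,p,u)$ and lies in $\{1,2\}$ with probability $1/2$. Hence at least a quarter of the keys are accepted. ∎

### 3.2 Certifying unsatisfiability

Extracting advice from excluded answer patterns is familiar from membership comparability [2, 18]. Our hybrid argument guesses the replaced coordinates, following an idea of Tzameret and Zhang [20]. The final covering step is as in [12].

**Lemma 2.** *If excluders of size $\mathrm{poly}(\ell)$ exist for all large $\ell$, then NP ⊆ coNP/poly.*

*Proof.* Fix $\ell$ and an excluder.

**Claim.** *For every nonempty set $U$ of unsatisfiable formulas of length $\ell$, some nondeterministic circuit of size $\mathrm{poly}(\ell)$ accepts at least $|U|/(4q)$ members of $U$ and no satisfiable formula.*

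*Proof of the claim.* Choose a uniform key $\xi$. Independently, choose each of the $2q$ entries of $\Phi$ uniformly from $U$. For $0\le j\le q$, let $A_j$ be the event that the first $j$ selected formulas can be replaced by satisfiable formulas of length $\ell$ so that the excluder accepts the resulting deck with key $\xi$.

By (E1), $\Pr[A_0]\ge1/4$. If all selected formulas are replaced, the deck isolates $\xi$, because the unselected formulas are unsatisfiable. So $A_q$ never occurs, by (E2). It follows that some $j\in[q]$ satisfies
$$\Pr[A_{j-1}\wedge\neg A_j]\ge\frac1{4q}.$$
Fix $\xi$ and all entries except the $j$-th selected formula so that this inequality still holds conditionally. The event $A_j$ does not depend on the remaining entry, so it is false for the fixed values.

The circuit stores these values and puts its input in the $j$-th selected position. It guesses formulas for the first $j-1$ selected positions, together with satisfying assignments, and runs the excluder. It accepts a member of $U$ exactly when $A_{j-1}$ holds for it, so it accepts at least $|U|/(4q)$ of them. Accepting a satisfiable input would witness $A_j$, which is false. This proves the claim.

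Start with all unsatisfiable formulas of length $\ell$, and repeatedly apply the claim to those not yet accepted. None remains after $4q(\ell+1)$ rounds. The disjunction of the circuits has polynomial size and accepts exactly the unsatisfiable formulas. Thus coNP ⊆ NP/poly, which is equivalent to the conclusion. ∎

### 3.3 Choice of sizes

Fix $\alpha\in\{1,2\}$, $\beta\in(0,1]$ and an integer $c\ge1$. Let $N$ be the least power of two with $N\ge\ell^c$. The *standard sizes* are
$$t=N^\alpha,\qquad b=2\lceil N^\beta\rceil,\qquad k=N\ell^3 .$$
Then $r=O(\log\ell)$ and $q=O(N)$, and $r$ is even if $\alpha=2$. Any quantity of the form $b+O(\log N)$ is at most $k^\beta$ for large $\ell$.

**Corollary 1.** *Suppose that, for every $c$ and all large $\ell$, instances of Hidden Comparison of standard sizes reduce in polynomial time to instances of a problem $\Pi$ with parameter at most $k$. Unless NP ⊆ coNP/poly, $\Pi$ has no randomized compression of size $O(k^{\alpha+\beta-\varepsilon})$ for any $\varepsilon>0$.*

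*Proof.* Assume $\varepsilon<1$ and take $c>9/\varepsilon$. The reduction followed by the compression outputs $O(N^{\alpha+\beta-\varepsilon}\ell^9)=o(tb)$ bits, so Theorem 3 applies. ∎

## 4 Signed Neighborhood Diversity

This section proves the following bound. Its case $\beta=1$ excludes size $O(\mathrm{snd}^{3-\varepsilon})$.

**Theorem 4.** *Let $0<\beta\le1$ and $\varepsilon>0$. Unless NP ⊆ coNP/poly, MSTG Core Non-Membership parameterized by snd has no randomized compression of size $O(k^{2+\beta-\varepsilon})$ on $\beta$-bounded instances. This holds even if $x$ is an imputation and $G$ has at most $k$ vertices.*

### 4.1 From priced formulas to games

A *priced formula* is a CNF with a nonnegative integer $\gamma(C,\lambda)$ for every clause $C$ and literal $\lambda\in C$. Each clause must contain a literal of price zero. The *price* of a satisfying assignment is
$$\sum_C\min\{\gamma(C,\lambda):\lambda\in C\text{ is true}\}.$$
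Prices that we do not specify are zero. To *charge* a literal $\lambda$ an amount, we add the clause $\lambda\vee\neg\lambda$ with that price on $\lambda$.

The next construction adds prices to the guard construction of [9] and [7].

**Lemma 3.** *Given a priced formula and a positive integer $f$, one can compute in polynomial time an integral instance in which $x$ is an imputation. It is a yes-instance exactly when some satisfying assignment has price less than $f$. Its number of vertices is linear in the number of variables and clauses, and its number of edges is linear in the total length $L$ of the formula. If all prices are at most $f$, its numbers are $O(fL^2)$.*

*Proof.* Add a clause $v\vee\neg v$ for each of the $\mu$ variables. Let $R$ be the set of literals, let $B$ be the set of clauses, and put $K=(\mu+1)f$. The vertex set is $\{s,g,\nu\}\cup R\cup B$. The edges and their weights are
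$$
\begin{aligned}
w(sg)&=(|B|-1)K, & w(g\nu)&=K,\\
w(g\lambda)&=K, & w(\nu\lambda)&=K-f &&(\lambda\in R),\\
w(\lambda C)&=K+\gamma(C,\lambda) &&&&(\lambda\in C\in B).
\end{aligned}
$$
Set $x=K-f$ on $R$, $x=2K$ on $B$, and $x=0$ elsewhere. The size bounds are immediate.

The edge $sg$ is a bridge. In $G-s$, the only edges lighter than $K$ form the star between $\nu$ and $R$. The vertex $g$ and every clause can be attached to this star at cost $K$ each. A minimum spanning tree therefore has weight
$$|R|(K-f)+(|B|+1)K+(|B|-1)K=x(V).$$
The only neighbor of $s$ is $g$, and $x(g)=0$. Hence $x$ is an imputation.

A set $S$ of positive excess induces a connected graph and contains $g$. Consider any $S\ni s$ with these two properties, and put $R_S=R\cap S$ and $B_S=B\cap S$.

*Case 1: $\nu\in S$.* A spanning tree of $G[S]-s$ has $|R_S|+|B_S|+1$ edges. At most $|R_S|$ of them weigh $K-f$, and the others weigh at least $K$. The excess is at most $K(|B_S|-|B|)\le0$.

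*Case 2: $\nu\notin S$.* Root a spanning tree of $G[S]-s$ at $g$. The edge from a literal to its parent weighs at least $K$. The edge from a clause $C$ to its parent weighs at least $K+\min_{\lambda\in C\cap R_S}\gamma(C,\lambda)$. These bounds can be attained simultaneously, so the excess equals
$$K-K(|B|-|B_S|)-f|R_S|-\sum_{C\in B_S}\ \min_{\lambda\in C\cap R_S}\gamma(C,\lambda).$$
If this is positive, then $B_S=B$ and $|R_S|\le\mu$. By connectivity, $R_S$ meets every clause, including each $v\vee\neg v$. So $R_S$ is a satisfying assignment, and the excess is $f$ minus its price. Conversely, every satisfying assignment yields a set with this excess. ∎

### 4.2 Kernelization lower bound

Given a deck, rename variables so that its formulas share none. Add *key variables* $\xi_1,\dots,\xi_q$. We also call the last $b$ of them $y_0,\dots,y_{b-1}$, so that $y=\sum_p2^py_p$. The *key clauses* are
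$$C\vee[\xi_j\ne e]\qquad(j\in[q],\ e\in\{0,1\},\ C\text{ a clause of }\varphi_{j,e}).$$
They have total length $O(q\ell)$. A key extends to an assignment satisfying them exactly when it is feasible.

Let $\Psi_\Phi$ consist of the key clauses and a charge of $2^p$ on each literal $\neg y_p$. Put $f=2^b$. An assignment with key $(i,y)$ pays $f-1-y$. Each of our reductions adds a further payment of $a_i$ and uses
$$f-1-y+a_i<f\iff a_i\le y.\tag{1}$$

*Proof of Theorem 4.* Take standard sizes with $\alpha=2$. Split each index into two halves, $h=(h',h'')$. Introduce a variable $z_{h''}$ for each of the $N$ second halves, and add to $\Psi_\Phi$ the clauses
$$\neg z_{h''}\vee[\xi_{r/2+j}=h''_j]\qquad(j\in[r/2]).$$
For each of the $N$ first halves, add the clause
$$C_{h'}=\bigvee_{j\in[r/2]}[\xi_j\ne h'_j]\ \vee\ \bigvee_{h''}z_{h''},\qquad\text{with }\gamma(C_{h'},z_{h''})=a_{(h',h'')}.$$

Consider a feasible key with index $i=(i',i'')$. Among the new variables, only $z_{i''}$ can be true. The clause $C_{i'}$ forces it to be true and pays $a_i$. Every other clause $C_{h'}$ has a true literal of price zero. By (1), a price below $f$ is attainable exactly when $(\Phi,a)$ is a yes-instance.

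There are $O(q\ell+Nr)=O(N\ell)$ variables and clauses. For large $\ell$, Lemma 3 gives an instance with at most $k$ vertices and bit-length $b+O(\log N)\le k^\beta$. Corollary 1 finishes the proof. ∎

Storing the table on edges also gives the bound of [15] for maximum weight in place of exact weight.

**Corollary 2.** *Unless NP ⊆ coNP/poly, deciding whether an edge-weighted graph has a clique of at least a given weight admits no randomized compression of size $O(n^{3-\varepsilon})$.*

*Proof.* Take $\alpha=2$ and $\beta=1$. We form groups of vertices, each vertex standing for a partial assignment:

- for each key clause, a group with one vertex per literal;
- for each $y_p$, a group with its two values;
- a group of all first halves $h'$ and a group of all second halves $h''$.

Join consistent vertices of different groups by an edge of weight $2f$. Add $f-1-a_{(h',h'')}$ to the edge $h'h''$. Add $2^p$ to each edge between a first half and the vertex $y_p=1$ in the group of $y_p$.

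Let $\Gamma$ be the number of groups. The additions inside any clique total less than $2f$, so a clique of weight at least $2f\binom\Gamma2+f-1$ meets every group. The keys $(i,y)$ described by cliques meeting every group are exactly the feasible ones. Such a clique weighs $2f\binom\Gamma2+f-1-a_i+y$, so it reaches the threshold exactly when $a_i\le y$. There are $O(N\ell)$ vertices, and Corollary 1 applies. ∎

## 5 Feedback Edge Number

For a sparse graph, we give every table entry its own variable.

**Theorem 5.** *Let $0<\beta\le1$ and $\varepsilon>0$. Unless NP ⊆ coNP/poly, MSTG Core Non-Membership parameterized by fen has no randomized compression of size $O(k^{1+\beta-\varepsilon})$ on $\beta$-bounded instances. This holds even if $x$ is an imputation and $G$ has at most $k$ edges.*

*Proof.* Take standard sizes with $\alpha=1$. For each index $h$, add to $\Psi_\Phi$ a variable $z_h$, a charge of $a_h$ on $z_h$, and the clause
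$$z_h\vee\bigvee_{j\in[r]}[\xi_j\ne h_j].\tag{2}$$
A key $(i,y)$ forces $z_i$ to be true and allows all other $z_h$ to be false. The cheapest extension of a feasible key therefore has price $f-1-y+a_i$. By (1), a price below $f$ is attainable exactly on yes-instances.

The formula has total length $O(q\ell+Nr)=O(N\ell)$. For large $\ell$, Lemma 3 gives at most $k$ edges and bit-length at most $k^\beta$. Now apply Corollary 1. ∎

## 6 Vertex Cover Number

The formula of Section 5 can be drawn with few crossings, since only the $r$ index bits need to travel between its parts. This gives the planar bound.

**Theorem 6.** *Let $0<\beta\le1$ and $\varepsilon>0$. Unless NP ⊆ coNP/poly, MSTG Core Non-Membership on planar graphs, parameterized by vcn, has no randomized compression of size $O(k^{1+\beta-\varepsilon})$ on $\beta$-bounded instances. This holds even if $G$ has at most $k$ vertices. The allocation is not required to be efficient.*

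We pass through weighted vertex cover.

**Lemma 4.** *From $(\Phi,a)$ one can compute in polynomial time a plane graph $H$ with $O((t+b)r^2\ell^2)$ vertices, an integer $K=O(f|V(H)|)$, and vertex weights $\omega\colon V(H)\to[K]$. The pair $(\Phi,a)$ is a yes-instance exactly when $H$ has a vertex cover of weight less than $K$.*

*Proof.* We modify the formula of Section 5. Here the charges remain attached to literals and are not turned into clauses.

*Blocks.* Arrange the formula in a sequence of blocks.

- The first block contains $\xi_1,\dots,\xi_r$ and the key clauses and variables of the first $r$ pairs.
- One block follows for each index $h$. It contains new copies of $\xi_1,\dots,\xi_r$, clauses equating them to those in the preceding block, the variable $z_h$, and clause (2) written with the new copies.
- Finally, each $y_p$ forms a block with the key clauses and variables of its pair.

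Delete tautologies and repeated literals. Split long clauses into clauses of size three in the usual way, with new variables in the same block. Each block has size $O(r\ell)$. Every edge of the incidence graph lies within one block or joins consecutive blocks.

*Removing crossings.* Place the vertices of the incidence graph in convex position, block after block. Draw the edges as chords, with no three meeting in an interior point. Crossing chords have interleaved ends, so each edge is crossed $O(r\ell)$ times. There are $O((t+b)r^2\ell^2)$ crossings in total.

Replace each crossing by the gadget of Theorem 2. Along each edge, equate the variable with its successive copies by pairs of two-literal clauses, and let the original clause use the last copy. The new 3-CNF has a planar incidence graph. Its satisfying assignments restrict to exactly those of the old formula. Hence one of them has total charge below $f$ exactly when $(\Phi,a)$ is a yes-instance.

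*Vertex cover.* We apply the standard reduction (see [16]). Replace a variable $v$ with $d$ occurrences by a cycle of $\max(d,2)$ consecutive pairs of vertices, labelled alternately $v$ and $\neg v$. Assign the occurrences to distinct pairs in their cyclic order around $v$. Replace each clause by a clique on its literals. Join each clique vertex to the equally labelled vertex in its assigned pair. The resulting graph $H$ is plane.

Let $\tau$ be half the total length of the cycles plus $\sum_C(|C|-1)$. Every vertex cover has at least $\tau$ vertices. A cover of size $\tau$ takes exactly one label class from each cycle, and this defines an assignment. It also omits one vertex of each clause, whose literal must then be true. Conversely, every satisfying assignment gives such a cover.

Give every vertex weight $f$, and add the charge of each literal to one cycle vertex with that label. Put $K=(\tau+1)f$. A cover has weight below $K$ exactly when it has size $\tau$ and its assignment has total charge below $f$. ∎

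*Proof of Theorem 6.* Take standard sizes with $\alpha=1$, and obtain $H,\omega,K$ from Lemma 4. Subdivide every edge of $H$ by an *edge vertex*. In every face, put a *face vertex* adjacent to the original vertices on the boundary of that face. Let $g$ be the vertex of the outer face, and attach $s$ to $g$ as a leaf. This graph $G$ is planar.

The edge $sg$ has weight $(|E(H)|-1)K$, and all other edges have weight $K$. Set $x(s)=x(g)=0$. Set $x=K$ on the other face vertices, $x=2K$ on the edge vertices, and $x(v)=K-\omega(v)$ for $v\in V(H)$.

A set of positive excess is connected and contains $g$. If a connected set $S\supseteq\{s,g\}$ omits $j$ edge vertices, its excess is
$$K-jK-\omega(S\cap V(H)).$$
If this is positive, then $j=0$. By connectivity, $S\cap V(H)$ is then a vertex cover, and its weight is below $K$.

Conversely, let $X$ be a vertex cover of weight below $K$. Let $S$ consist of $X$ and all vertices outside $V(H)$. If two faces share an edge, both face vertices are adjacent to an end of that edge in $X$. Since the dual of a plane graph is connected, all face vertices lie in one component of $G[S]$. Every vertex of $X$ is adjacent to a face vertex, and every edge vertex has a neighbor in $X$. Thus $G[S]$ is connected, and $S$ has positive excess.

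The graph has $O(N\ell^2\log^2\ell)$ vertices, which is at most $k$ for large $\ell$. The bit-length is $b+O(\log N)$. Corollary 1 completes the proof. ∎

Applying Corollary 1 directly to Lemma 4, with $\alpha=\beta=1$, gives one more consequence.

**Corollary 3.** *Unless NP ⊆ coNP/poly, Weighted Vertex Cover on planar graphs has no randomized compression of size $O(n^{2-\varepsilon})$.*

## 7 Upper Bounds and the Limit of Composition

Throughout this section, $\alpha=2$ for snd, and $\alpha=1$ for fen and for vcn in planar graphs. We first restate the positive results of [7] in a common form.

**Lemma 5.** *Let $k\ge2$. An instance with parameter at most $k$ can be transformed in polynomial time into a string $\theta$ of $O(k^\alpha\log k)$ bits and a vector $u\in\mathbb Q_{\ge0}^D$, where $D=O(k^\alpha)$. The string determines $D$ and a set $Z_\theta\subseteq\{-1,0,1\}^D$. The answer is yes exactly when $u\cdot z>0$ for some $z\in Z_\theta$. For an integral instance of bit-length $b$, the entries of $2u$ are integers with $b+O(1)$ bits.*

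*Proof.* Discard all components that do not contain $s$, and put $T=x(V)+w(E)$. For fen and vcn it suffices to reach $O(k)$ vertices and edges. We can then let $\theta$ encode $(G,s)$ and put $u=(x,w)$. Each subtree containing $s$ contributes to $Z_\theta$ the vector with $+1$ on its vertices and $-1$ on its edges.

*Feedback edge number.* The rules of [7, Section 7] prune leaves and then shorten the maximal paths of degree-two vertices. They give an equivalent instance with $O(k)$ vertices and edges. On integral input, their formulas produce half-integers of magnitude $O(T)$.

*Vertex cover number.* The rules of [7, Section 8.2] give an equivalent instance whose graph is isomorphic to a subgraph of $G$. Apart from $s$, it has no leaves and at most 48 degree-two vertices with any given neighborhood. The rules preserve integrality and do not increase $T$.

Let $X\ni s$ be a vertex cover of size at most $k+1$. The neighborhoods of the degree-two vertices outside $X$ are the edges of a simple planar graph on $X$, so there are at most $3|X|$ of them. By Euler's formula for bipartite planar graphs, at most $2|X|$ vertices outside $X$ have larger degree. Hence the reduced graph has size $O(k)$.

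*Signed neighborhood diversity.* Compute a $w$-uniform partition with at most $k+1$ parts, one of which is $\{s\}$. Let $\theta$ record that part and the adjacencies between parts, including loops. Choose $v_i\in V_i$ with largest allocation. For adjacent parts, possibly equal, put
$$g_{ij}=\sum_{v\in V_i\setminus\{v_i\}}\max\{x(v)-w_{ij},0\}.$$
By the correctness of Algorithm 1 in [7, Section 6.1], the answer is yes exactly when some tree $F$ on a set of parts containing $\{s\}$ satisfies
$$\sum_{i\in V(F)}x(v_i)-\sum_{ij\in E(F)}w_{ij}+\sum_{i\in V(F)}\max_{j}g_{ij}>0 .$$
Here the edges of $F$ join adjacent parts, $j$ ranges over the parts in $V(F)$ adjacent to $i$, and an empty maximum is zero. Let $u$ list all $x(v_i)$, $w_{ij}$ and $g_{ij}$. Each is at most $T$. The vectors of $Z_\theta$ correspond to a choice of $F$ and of at most one such $j$ for each $i$. ∎

For a $\beta$-bounded instance, the pair $(\theta,2u)$ takes $O(k^\alpha(k^\beta+\log k))$ bits. So Theorems 4 to 6 are tight.

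**Theorem 7.** *For each of the three parameters and every $\beta\in(0,1]$, the $\beta$-bounded instances have a deterministic compression of size $O(k^{\alpha+\beta})$.*

We now show that the usual method could not have given these lower bounds. An *OR-cross-composition of cost $t^\eta$* from a language $L$ [4] uses a polynomial-time equivalence relation with $\mathrm{poly}(\ell)$ classes on strings of length at most $\ell$. In polynomial time, it maps $t$ equivalent strings of length at most $\ell$ to one instance. This is a yes-instance exactly when some input lies in $L$, and its parameter is at most $t^\eta\,\mathrm{poly}(\ell+\log t)$. For NP-hard $L$, such a composition is used to exclude size $O(k^{1/\eta-\varepsilon})$.

**Theorem 8.** *For any of the three parameters, if an NP-hard language has an OR-cross-composition of cost $t^\eta$ with $\eta<1/\alpha$ into MSTG Core Non-Membership, then NP ⊆ coNP/poly. The numbers in the output may have arbitrary polynomial length.*

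The reason is that the no-instances are covered by few simple cones. We count them by a volume argument like Bárány's bound on the facets of 0/1-polytopes (see [21]).

**Lemma 6.** *Let $Z\subseteq\{-1,0,1\}^D$ and $Q=\{u\ge0: u\cdot z\le0\text{ for all }z\in Z\}$. Then $Q$ is a union of at most $4^DD!\,(D+1)!$ cones. Each is generated by at most $D$ integer vectors with entries at most $D!$.*

*Proof.* Let $P$ be the convex hull of $Z$, the origin and the negative unit vectors. It is a full-dimensional polytope in $[-1,1]^D$, and $Q$ consists of the linear forms that are nonpositive on $P$. For each proper face $F\ni0$, fix a facet containing $F$ and an integer outer normal $n_F$ of that facet. Then $n_F\in Q$, and by Cramer's rule we may assume that its entries are at most $D!$.

For a nonzero $u\in Q$, let $F$ be the proper face on which $u$ vanishes. Let $\lambda$ be the minimum of $(u\cdot z)/(n_F\cdot z)$ over the vertices $z$ of $P$ with $n_F\cdot z<0$. Then $\lambda>0$, and $u-\lambda n_F$ lies in $Q$ and vanishes on a face strictly containing $F$. At most $D$ such steps reduce $u$ to zero. So $Q$ is the union, over all chains of proper faces containing the origin, of the cones generated by their vectors $n_F$.

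Every chain extends to a flag $F_0\subset\dots\subset F_D=P$ with $\dim F_j=j$. A flag contains $2^D$ chains of proper faces, so it remains to count flags.

In each $j$-dimensional face, choose the average of $j+1$ affinely independent vertices. This point lies in the relative interior of the face. The chosen points define a barycentric subdivision of $P$, with one $D$-dimensional simplex for each flag. Append a coordinate $1$ to the vertices of such a simplex, and multiply the row belonging to $F_j$ by $j+1$. The result is a nonsingular integer matrix, so the simplex has volume at least $1/(D!\,(D+1)!)$. As $P$ has volume at most $2^D$, there are at most $2^DD!\,(D+1)!$ flags. ∎

*Proof of Theorem 8.* We follow the covering argument of [12], using cones in place of compressed outputs. Fix $\ell$ and one equivalence class. Apply the composition and then Lemma 5 to a $t$-tuple from this class. If no entry belongs to $L$, then $u$ lies in one of the cones that Lemma 6 gives for $Z_\theta$.

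There are $2^{O(k^\alpha\log k)}$ pairs of a string $\theta$ and one of its cones, where $k=t^\eta\,\mathrm{poly}(\ell+\log t)$. Since $\alpha\eta<1$, we can choose $t=\mathrm{poly}(\ell)$ so that there are at most $2^t$ pairs.

Let $U$ be any nonempty set of no-instances in the class. One pair covers at least $(|U|/2)^t$ tuples of $U^t$, so at least $|U|/2$ strings occur in those tuples. Remove these strings and repeat. After at most $\ell+2$ rounds, every no-instance of the class occurs in a tuple covered by a chosen pair.

The advice lists the chosen pairs for all classes, giving each cone by its generators. It has polynomial length. To certify that a string is not in $L$, guess a $t$-tuple of equivalent strings of length at most $\ell$ containing it, and compute $(\theta,u)$. Then check by linear programming that $u$ lies in a cone listed with $\theta$. If so, the composed instance is a no-instance, and no entry of the tuple lies in $L$. Hence $L\in$ coNP/poly. ∎

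## 8 Conclusion

Assuming NP ⊄ coNP/poly, we determined the optimal compression exponent for each of the three parameters with a polynomial kernel in [7], when the bit-length is at most $k^\beta$ with $0<\beta\le1$. In this range the best possible size is essentially the number of relevant weights times their length. Three questions remain.

1. **What are the optimal exponents for numbers of unrestricted length?** We proved the lower bound $\alpha+1$. Lemma 5 and the Frank–Tardos theorem give a compression with exponent $4\alpha$.
2. **Do the deterministic lower bounds follow from NP ≠ coNP?** The proof of Lemma 2 uses advice, and the results of [10] concern compositions.
3. **Does the Traveling Salesperson Problem on $n$ cities have a compression of size $O(n^{3-\varepsilon})$?** By Corollary 1, a negative answer would follow from a tour that looks up one of $N^2$ numbers using about $N$ cities.
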